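\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{On the uniqueness of trivariate minimum information checkerboard copulas under fixed Kendall's rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum information checkerboard copula under fixed Kendall's $\tau$ (MICK) is defined by a non-convex problem. For two variables on an $n\times n$ grid, Sukeda and Sei proved uniqueness when $0\le\tau<n^{-6}$, conjectured it for every $\tau$, and proposed an extension to three variables. We prove that the trivariate MICK is unique for every grid size and every attainable $\tau\ge0$, and that uniqueness can fail for $\tau<0$. More generally, uniqueness holds in any dimension for positive dependence constraints on up to three pairs of variables, relative to any strictly positive, totally positive reference copula. The bivariate conjecture is a special case. The proof rests on an inequality showing that, at a stationary point, each Kendall constraint cancels less than one third of the curvature of the information. The constant one third is optimal.
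\end{abstract}

\section{Introduction}

A dependence model must often be chosen from little more than a few rank correlations. The minimum information principle of Meeuwissen and Bedford~\cite{MB} selects, among the copulas compatible with this knowledge, the one closest to independence in Kullback--Leibler divergence. The principle defines a model only when that copula is unique.

For linear constraints, uniqueness follows from convexity. Bedford and Wilson~\cite{BW} treated bivariate moment constraints, and Piantadosi et al.~\cite{PHB} treated pairwise Spearman correlations in any dimension. Kojadinovic and Martini~\cite{KM} allowed a general reference copula and fixed higher-order margins.

Kendall's $\tau$ is an indefinite quadratic form in the density, so that argument is unavailable. Sukeda and Sei~\cite{SS} studied the bivariate checkerboard problem and named its solution MICK. Their main theorem gives uniqueness when all Lagrange multipliers of the Kendall constraint are below $2$, which they guarantee for $0\le\tau<n^{-6}$. They later identified the solution of the continuous bivariate problem as the Frank copula~\cite{SSF}. The same continuous variational problem arises for Mallows permutations, where it was solved by Starr~\cite{St}, Starr and Walters~\cite{SW}, and Kenyon et al.~\cite{KKRW}.

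These continuous results depend on exact solvability. We know of no corresponding formula on a grid or for three variables. Three variables bring a further difficulty, because three non-convex terms must be controlled by a single information term.

\subsection{Our contribution}

Our main theorem (Theorem~\ref{thm:main}) states that the trivariate MICK is unique for all $n\ge2$ and all $\tau\in[0,1-1/n]$. It also covers weighted averages of pairwise correlations, separate lower bounds on them, additional lower bounds on Spearman's $\rho$ or on tail probabilities, and totally positive reference copulas. Proposition~\ref{prop:neg} shows that the sign condition on $\tau$ cannot be removed.

Like Sukeda and Sei, who use a criterion of Gabrielsen~\cite{Ga}, we deduce uniqueness from positivity of the Hessian at every stationary point. The new ingredient is Theorem~\ref{thm:curv}. It uses their pseudo log odds ratio to compare the Hessians of the information and of Kendall's $\tau$, with the optimal constant $3$. The constant $1$ would suffice for two variables. The trivariate argument uses the full value $3$.

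\subsection{Paper organization}

Section 2 gives the definitions. Section 3 states the two main results and derives the second from the first. Section 4 compares two and three variables under negative dependence, and Section 5 discusses what remains open. Theorem~\ref{thm:curv} is proved in the appendix.

\section{Rank correlations and checkerboard copulas}

\subsection{Checkerboard copulas}

Fix $n,d\ge2$ and write $[n]=\{1,\dots,n\}$.

\begin{definition}[Checkerboard copula]
A checkerboard copula is a non-negative array $P=(p_x)_{x\in[n]^d}$ whose one-dimensional margins all equal $(1/n,\dots,1/n)$. The set of these arrays is denoted by $\mathcal C$.
\end{definition}

The uniform copula $U$ has all entries equal to $n^{-d}$. The comonotone copula $M$ puts mass $1/n$ on each point $(i,\dots,i)$. The information of $P$ relative to a positive array $Q$ is
\[
I(P|Q)=\sum_xp_x\log(p_x/q_x),\qquad 0\log0=0 .
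\]
For an array $h$ and a pair $e$ of coordinates, $h^e$ denotes the corresponding two-dimensional margin.

\subsection{Dependences}

For a real $n\times n$ matrix $h$, put
\[
\tau(h)=\sum_{i,j,i',j'}\sgn(i-i')\sgn(j-j')\,h_{ij}h_{i'j'} .
\]
For a bivariate checkerboard copula this is Kendall's $\tau$~\cite[Lemma 1]{SS}. It is at most $1-1/n$, the probability that two independent draws fall in different rows. Equality forces any two cells of positive mass in different rows to be concordant, so it holds only for the comonotone copula.

For $P\in\mathcal C$ write $\tau_e(P)=\tau(P^e)$. The standard trivariate Kendall's $\tau$~\cite{Ne} is
\[
\bar\tau(P)=\tfrac13\{\tau_{12}(P)+\tau_{13}(P)+\tau_{23}(P)\}.
\]
The form with a product of three signs, suggested in~\cite[Section 6.2]{SS}, vanishes identically by skew-symmetry, so we work with $\bar\tau$.

\begin{definition}[Pseudo log odds ratio~\cite{SS}]
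The pseudo log odds ratios of a positive matrix $P$ are
\[
\frac1{\eta_{ij}}\log\frac{p_{ij}p_{i+1,j+1}}{p_{i+1,j}p_{i,j+1}},\qquad
\eta_{ij}=p_{ij}+p_{i+1,j}+p_{i,j+1}+p_{i+1,j+1}\qquad(1\le i,j<n).
\]
\end{definition}

\subsection{Total positivity}

A function $\psi$ on $[n]^d$ is supermodular if $\psi(x\vee y)+\psi(x\wedge y)\ge\psi(x)+\psi(y)$ for all $x,y$. Equivalently, all its mixed second differences are non-negative. A positive array is MTP2 (multivariate totally positive of order two) if its logarithm is supermodular. The uniform copula is an example. We use the following result of Karlin and Rinott~\cite{KR}: \emph{every margin of an MTP2 array is MTP2.}

\section{MICK for three pairs of variables}

\subsection{Problem setting and notations}

Let $Q\in\mathcal C$ be positive and MTP2, and let $E$ be a set of one, two or three pairs of coordinates. Given weights $w_e>0$ with $\sum_{e\in E}w_e=1$, put $\tau_w=\sum_ew_e\tau_e$ and consider
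\[
(\mathrm P)\qquad\text{Minimize } I(P|Q)\quad\text{s.t.}\quad P\in\mathcal C,\quad\tau_w(P)=\mu .
\]
For $d=2$ and $Q=U$ this is the problem of~\cite{SS}. For $d=3$, $Q=U$ and $\tau_w=\bar\tau$, we call a solution a \emph{trivariate MICK}.

We also consider separate lower bounds. For finitely many supermodular functions $\psi_l$, let
\[
(\mathrm{RP})\qquad\text{Minimize } I(P|Q)\quad\text{s.t.}\quad P\in\mathcal C,\quad
\tau_e(P)\ge\mu_e\ \ (e\in E),\quad\sum_x\psi_l(x)p_x\ge\alpha_l\ \ (\text{all } l).
\]
Lower bounds on Spearman's $\rho$ of any pair, and on joint upper or lower tail probabilities, have the last form.

\subsection{Main result 1: A Kendall constraint cancels less than one third of the curvature}

\begin{theorem}\label{thm:curv}
Let $P$ be a positive $n\times n$ checkerboard copula whose pseudo log odds ratios are all at least $\lambda\ge0$. Then every matrix $h\ne0$ with zero row and column sums satisfies
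\begin{equation}\label{eq:curv}
\sum_{i,j}\frac{h_{ij}^2}{p_{ij}}>3\lambda\,\tau(h).
\end{equation}
No constant larger than $3$ is valid for all $n$, $\lambda$ and $P$.
\end{theorem}

The proof extracts $2\lambda\tau(h)$ from the left side by completing squares in each cell. This can be done along columns or along rows, and the average of the two remainders supplies the last $\lambda\tau(h)$. The details are in Appendix~\ref{app}.

\subsection{Main result 2: The trivariate MICK is unique for every non-negative Kendall's $\tau$}

For $\lambda\in[0,\infty)^E$ define
\[
\mathcal L_\lambda(P)=I(P|Q)-\frac12\sum_{e\in E}\lambda_e\tau_e(P).
\]
A stationary point is a positive $P\in\mathcal C$ at which the derivative of $\mathcal L_\lambda$ along $\mathcal C$ vanishes. In the next two lemmas $Q$ may be any positive MTP2 array.

\begin{lemma}\label{lem:hess}
At every stationary point, the Hessian of $\mathcal L_\lambda$ along $\mathcal C$ is positive definite.
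\end{lemma}

\begin{proof}
Put $\varphi_e^P(i,j)=\sum_{i',j'}\sgn(i-i')\sgn(j-j')\,p^e_{i'j'}$. Stationarity means that
\begin{equation}\label{eq:stat}
\log p_x=\log q_x+\sum_{e\in E}\lambda_e\varphi^P_e(x_e)+\sum_{a=1}^du_a(x_a)
\end{equation}
for some functions $u_a$. The difference $\sgn(i+1-i')-\sgn(i-i')$ is the indicator of $i'\in\{i,i+1\}$. Hence the mixed second differences of $\varphi_e^P$ are the numbers $\eta_{ij}(P^e)>0$, and $\varphi_e^P$ is supermodular.

Fix $e$. By \eqref{eq:stat}, the array $p_x\exp(-\lambda_e\varphi^P_e(x_e))$ is MTP2. So is its margin $P^e\exp(-\lambda_e\varphi^P_e)$. This says that all pseudo log odds ratios of $P^e$ are at least $\lambda_e$.

Let $h\ne0$ have zero one-dimensional margins. If $h^e\ne0$, Theorem~\ref{thm:curv} and the Cauchy--Schwarz inequality give
\[
3\lambda_e\tau(h^e)<\sum_{i,j}\frac{(h^e_{ij})^2}{p^e_{ij}}\le\sum_x\frac{h_x^2}{p_x}.
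\]
The strict inequality between the outer terms also holds if $h^e=0$. Since $|E|\le3$, the Hessian $\sum_xh_x^2/p_x-\sum_e\lambda_e\tau(h^e)$ is positive.
\end{proof}

\begin{lemma}\label{lem:one}
$\mathcal L_\lambda$ has exactly one stationary point, which is its unique minimizer on $\mathcal C$.
\end{lemma}

\begin{proof}
Any minimizer on $\mathcal C$ of $I(\cdot|Q)$ plus a polynomial is positive. Indeed, at an array with a zero entry, the derivative in the direction of $U$ is $-\infty$. Thus minimizers of $\mathcal L_\lambda$ exist and are stationary, and it remains to count stationary points.

For $s\in[0,1]$ and $P\in\mathcal C$, let $\Psi(s,P)$ minimize the strictly convex function
\[
P'\mapsto I(P'|Q)-s\sum_e\lambda_e\sum_x\varphi_e^P(x_e)p'_x
\]
on $\mathcal C$. The map $\Psi$ is continuous and its values are positive. By \eqref{eq:stat}, $P$ is stationary for $\mathcal L_{s\lambda}$ exactly when $\Psi(s,P)=P$. The set of such pairs $(s,P)$ is therefore compact. By Lemma~\ref{lem:hess} and the implicit function theorem, it is locally the graph of a continuous function of $s$. Hence the number of stationary points is finite and locally constant in $s$. At $s=0$ it equals one, by strict convexity.
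\end{proof}

\begin{theorem}\label{thm:main}
Let $n,d\ge2$.
\begin{enumerate}
\item[(i)] Problem $(\mathrm P)$ has a unique optimal solution for every $\mu\in[\tau_w(Q),1-1/n]$. In particular, the bivariate and the trivariate MICK are unique for every $\mu\in[0,1-1/n]$.
\item[(ii)] Problem $(\mathrm{RP})$ has a unique optimal solution whenever some $P\in\mathcal C$ satisfies all its lower bounds strictly.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $s\ge0$ let $P_s$ minimize $\mathcal L_{sw}$. By uniqueness and compactness, $P_s$ is continuous in $s$. We have $P_0=Q$. The inequality $\mathcal L_{sw}(P_s)\le\mathcal L_{sw}(M)$ gives
\[
0\le1-1/n-\tau_w(P_s)\le2I(M|Q)/s\qquad(s>0).
\]
So each $\mu\in[\tau_w(Q),1-1/n)$ equals $\tau_w(P_s)$ for some $s$. On the feasible set of $(\mathrm P)$, the functions $I(\cdot|Q)$ and $\mathcal L_{sw}$ differ by a constant. Thus $P_s$ is the only optimal solution.

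If $\mu=1-1/n$, the constraint says that $P^e=M^e$ for all $e\in E$. The feasible set is then non-empty, compact and convex, and strict convexity applies.

(ii) Write all the lower bounds as $c_l(P)\ge0$. For a vector $\kappa\ge0$, the function $I(\cdot|Q)-\sum_l\kappa_lc_l$ has a unique minimizer $P_\kappa$. This is Lemma~\ref{lem:one}, since the linear terms can be absorbed into $Q$ without destroying MTP2. Both $P_\kappa$ and the minimum value $\Phi(\kappa)$ are continuous. Strict feasibility gives $\Phi(\kappa)\to-\infty$ as $|\kappa|\to\infty$, so $\Phi$ has a maximizer $\kappa$.

Let $\kappa'\ge0$ be obtained by adding $\epsilon$ to $\kappa_l$. Then
\[
\Phi(\kappa)\ge\Phi(\kappa')\ge\Phi(\kappa)-\epsilon\,c_l(P_{\kappa'}).
\]
Letting $\epsilon\to0$ from each permitted side gives $c_l(P_\kappa)\ge0$ and $\kappa_lc_l(P_\kappa)=0$. Hence $P_\kappa$ is feasible, and every other feasible $P$ satisfies
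\[
I(P|Q)\ge I(P|Q)-\sum_l\kappa_lc_l(P)>I(P_\kappa|Q).\qedhere
\]
\end{proof}

\begin{remark}
The multiplier and the correlation determine each other. The copulas $P_s$ are distinct by \eqref{eq:stat}, because $\varphi^P_e$ has positive mixed differences. Adding the strict optimality inequalities for $P_s$ and $P_{s'}$ then shows that $\tau_w(P_s)$ is strictly increasing in $s$. For the bivariate MICK, $s$ is the common pseudo log odds ratio. This gives the one-to-one correspondence observed numerically in~\cite{SS}.
\end{remark}

\section{The comparison between bivariate and trivariate MICK}

With two variables, reversing one coordinate changes the sign of $\tau$. Theorem~\ref{thm:main} therefore gives uniqueness for every attainable value. With three variables there is no such reflection, and uniqueness can fail on the negative side.

\begin{proposition}\label{prop:neg}
For $n=4$ and $-85/288\le\mu<-84/288$, there is more than one trivariate MICK.
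\end{proposition}

\begin{proof}
Label the levels $0,1,2,3$. With $s_a=\sgn(x_a-y_a)$,
\[
1+3\bar\tau(P)=\sum_{x,y}\chi(x,y)p_xp_y,\qquad\chi=1+s_1s_2+s_1s_3+s_2s_3 .
\]
The kernel $\chi$ vanishes when $x,y$ are incomparable in the coordinatewise order, and is at least $1$ otherwise. It equals $1$ when they differ in at most one coordinate.

Put mass $1/24$ on each rearrangement of $013$, and mass $1/12$ on each rearrangement of $023$ and of $112$. The margins are uniform. The only comparable pairs of distinct support points are $013<023$ and its rearrangements. Thus $1+3\bar\tau=6/8^2+3/12^2=11/96$, that is, $\bar\tau=-85/288$. Mixing with $U$ shows that every $\mu$ in the stated range is feasible.

Let $\Gamma$ be the group of order $12$ generated by the coordinate permutations and $x\mapsto(3,3,3)-x$. It preserves $I(\cdot|U)$ and $\bar\tau$, so a unique solution would be $\Gamma$-invariant. It suffices to show that $1+3\bar\tau(P)\ge1/8$ for invariant $P$. For such $P$ we may replace $\chi$ by $\bar\chi(x,y)=\frac1{12}\sum_{\gamma\in\Gamma}\chi(x,\gamma y)$, which depends only on the orbits of $x$ and $y$.

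The cube $\{1,2\}^3$ consists of two orbits. Each of its points is comparable with at least half of either orbit, so $\bar\chi\ge1/2$ there.

Now let $x,y$ lie outside this cube. We claim that at least two $\gamma\in\Gamma$ make $x$ and $\gamma y$ comparable, so that $\bar\chi\ge1/6$. We may take $x,y$ among the orbit representatives
\[
000,\ 001,\ 002,\ 003,\ 011,\ 012,\ 013,\ 022 .
\]
If $x=y=022$, use the two elements fixing this point. Otherwise $x\le(3-y_3,3-y_2,3-y_1)$, which gives one $\gamma$. If $x$ or $y$ has a repeated coordinate, composing with a transposition fixing it gives a second. If not, then $x,y\in\{012,013\}$ and the identity is a second.

Writing $v$ for the mass of the cube, we obtain $1+3\bar\tau\ge v^2/2+(1-v)^2/6\ge1/8$.
\end{proof}

\section{Discussion}

\subsection{More than three pairs}

For $Q=U$, Theorem~\ref{thm:main}(i) extends to every graph $E$ whose blocks (biconnected components) are edges or triangles. Order the blocks $B$ so that each meets the earlier ones in at most one vertex. The chain rule gives $I(P|U)\ge\sum_BI(P^B|U^B)$. For given block margins, equality holds for exactly one copula, obtained by gluing them conditionally independently and making isolated coordinates independent. By Lemma~\ref{lem:one} applied to each block, $\mathcal L_\lambda$ again has a unique minimizer, and the proof of (i) is unchanged.

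\subsection{Further extensions}

Our result does not cover constraints on all pairs of four or more variables. Since the constant in Theorem~\ref{thm:curv} is optimal, this approach would need a better use of the overlap between the margins $h^e$ than the one in Lemma~\ref{lem:hess}. We also leave open the exact range of negative $\bar\tau$ on which the trivariate MICK is unique, and the general problem with three separate equality constraints.

\appendix
\section{Proof for Theorem~\ref{thm:curv}}\label{app}

The case $\lambda=0$ is trivial. Otherwise, replace $P$ by $\lambda P$. We then have a positive matrix whose row and column sums are all equal, and
\begin{equation}\label{eq:S}
p_{i,j+1}e^{p_{i,j+1}}\cdot p_{i+1,j}e^{p_{i+1,j}}\le p_{ij}e^{-p_{ij}}\cdot p_{i+1,j+1}e^{-p_{i+1,j+1}} .
\end{equation}
We must show that $\sum h^2/p>3\tau(h)$. Sums without indices run over all cells. The hypotheses are invariant under transposition and under the half-turn $(i,j)\mapsto(n+1-i,n+1-j)$.

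\subsection{Estimates on the matrix}

To a cell of mass $p$ attach the numbers
\[
k=1+2pe^p,\quad t=\tfrac12\log k,\quad T=\tanh t=\frac{k-1}{k+1},\quad
\varepsilon=1-\frac1k,\quad\delta=\frac1T-\frac1p=1-\frac{1-e^{-p}}p .
\]
Both $T$ and $\delta$ increase with $p$ and lie in $(0,1)$. Since $p\le\sinh p$, we have $k\le e^{2p}$. Hence $t\le p$ and $2pe^{-p}\le\varepsilon$.

The function $t(p)$ is concave, because $1/t'(p)=(e^{-p}+2p)/(1+p)$ is increasing. As $t(0)=0$, it is subadditive. For a set $D$ of cells with total mass $p(D)$, put $K_D=\prod_Dk$ and $x_D=K_D-1$. Then
\begin{equation}\label{eq:x}
2p(D)e^{p(D)}\le x_D\le e^{2p(D)}-1 .
\end{equation}

Call a cell \emph{small} if $p\le0.7$, and \emph{large} otherwise. For small cells,
\begin{equation}\label{eq:small}
\delta<T/2<0.3 .
\end{equation}
Indeed, $T(0.7)<0.6$. Also $y=p+e^{-p}-1$ is at most $\frac{p^2}2(1-\frac p4)$ for $p\le1$, by Taylor's theorem. Therefore
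\[
\frac{2\delta}T=\frac{2y(1+y)}{p^2}\le1-\frac p4+\frac{p^2}2\Bigl(1-\frac p4\Bigr)^2<1,
\]
since $2p(1-p/4)^2<0.96$ on $(0,0.7]$.

The next lemma extends \eqref{eq:S} from cells to blocks. It is an inequality version of the relation between the four quadrant masses of the Mallows limit in~\cite{SW}.

\begin{lemma}\label{lem:block}
Cut a rectangle of cells into four blocks $\left(\begin{smallmatrix}D_1&D_2\\D_3&D_4\end{smallmatrix}\right)$. Then
\[
x_{D_2}x_{D_3}\le(1-1/K_{D_1})(1-1/K_{D_4}).
\]
If $D_1$ or $D_4$ is a single cell of mass $p$, its factor may be replaced by $2pe^{-p}$.
\end{lemma}

\begin{proof}
Call a matrix with entries above $1$ admissible if each adjacent submatrix $\left(\begin{smallmatrix}u&v\\u'&v'\end{smallmatrix}\right)$ satisfies $(v-1)(u'-1)\le(1-1/u)(1-1/v')$. By \eqref{eq:S}, the matrix $(k_{ij})$ is admissible. It remains so if any entries $k$ are lowered to $1/(1-2pe^{-p})$.

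Put $\alpha(u,v)=(v-1)/(1-1/u)$ and $\beta(u,v)=\alpha(u,v)/(uv)$. The condition reads $\alpha(u,v)\le\beta(u',v')$. The fraction
\[
\alpha(uu',vv')=\frac{v'(v-1)+(v'-1)}{(1-1/u)/u'+(1-1/u')}
\]
is a mediant of $u'v'\alpha(u,v)$ and $\alpha(u',v')$, and the first of these is at most the second. Hence $\alpha(uu',vv')\le\alpha(u',v')$ and $\beta(uu',vv')\ge\beta(u,v)$. So replacing two adjacent rows by their entrywise product preserves admissibility. The same holds for columns, and repeated merging proves the lemma.
\end{proof}

For a given cell, let $N$ and $S$ be the sets of cells above and below it in its column. Let $L$ and $R$ be those to its left and right in its row. Define
\[
Z=1+\frac\varepsilon{x_N},\qquad\bar Z=1+\frac\varepsilon{x_S},\qquad\varrho=\frac Z{\bar Z},\qquad
m=\frac{\varepsilon(2+x_N+x_S)}{2x_Nx_S+\varepsilon(x_N+x_S)},
\]
and define $m'$ like $m$, with $L,R$ in place of $N,S$. In the first row $Z=\varrho=\infty$. In the last row $\bar Z=\infty$ and $\varrho=0$.

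\begin{lemma}\label{lem:apriori}
The following statements hold.
\begin{enumerate}
\item[(a)] $\varrho_{i,j+1}\ge k_{ij}k_{i,j+1}\varrho_{ij}$ for $1<i<n$ and $j<n$.
\item[(b)] $mm'\ge1$ and $m,m'\ge15/16$ at every cell.
\item[(c)] $p(N)<0.352$ at every cell on or above the diagonal. At a diagonal cell with $p\ge3$, $p(N)<0.28$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Mark the cell $(i,j+1)$ by a star. Lemma~\ref{lem:block}, applied to the two cells and the sets $N,N^*$ above them, gives $\varepsilon^*/x_{N^*}\ge(k-1)(1+1/x_N)$. This is $Z^*\ge kZ$. The half-turn gives $\bar Z\ge k^*\bar Z^*$.

(b) Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:cross}
x_Nx_L\le2pe^{-p}\le\varepsilon,\qquad x_Sx_R\le2pe^{-p}\le\varepsilon,
\end{equation}
and these bounds are trivial when a set is empty. The numerator of $mm'$ minus its denominator equals
\[
4(\varepsilon^2-x_Nx_Lx_Sx_R)+2\varepsilon(x_N+x_L)(\varepsilon-x_Sx_R)+2\varepsilon(x_S+x_R)(\varepsilon-x_Nx_L)\ge0 .
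\]

Next suppose $m<1$, so that $x_Nx_S>\varepsilon$. We have $p(L)+p(R)=p(N)+p(S)$. After a half-turn if necessary, $\ell:=p(L)\ge p(S)$. By \eqref{eq:x} and \eqref{eq:cross}, $z:=\varepsilon/x_N\ge2\ell e^\ell$ and $x_S\le e^{2\ell}-1$. Using $\ell/\sinh\ell\ge1-\ell^2/6$, we get
\[
1-m=\frac{2(1-z/x_S)}{Z+\bar Z}\le\frac{1-\ell/\sinh\ell}{1+\ell e^\ell}\le\frac{\ell e^{-\ell}}6\le\frac1{6e}<\frac1{16}.
\]
Transposition gives the bound for $m'$.

(c) It suffices to treat a diagonal cell $(j,j)$ with $j\ge2$. Cut the whole matrix after row $j-1$ and column $j-1$. The two off-diagonal blocks have the same mass $y$, since all margins are equal. Lemma~\ref{lem:block} and \eqref{eq:x} give $2ye^y\le1$, so $p(N)\le y<0.352$.

Let $p\ge3$, and let $D$ consist of the cells in rows $>j$ and columns $<j$. Then $y=p(L)+p(D)$. Lemma~\ref{lem:block} gives $(k-1)x_D\le1$, so $p(D)\le1/(12e^3)<0.005$. By \eqref{eq:cross}, $p(N)p(L)\le\frac32e^{-3}<0.075$. Thus $p(N)\{p(N)-0.005\}<0.075$, which forces $p(N)<0.28$.
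\end{proof}

\subsection{Completing the squares}

Let $H_{ij}=\sum_{i'\le i,\,j'\le j}h_{i'j'}$. It vanishes when $i$ or $j$ is $0$ or $n$. Write $\sgn(i-i')=\mathbf1_{i'\le i}+\mathbf1_{i'\le i-1}-1$ and use the zero margins of $h$. This gives
\[
\tau(h)=\sum\bigl\{(H_{i-1,j-1}+H_{ij})^2-(H_{i-1,j}+H_{i,j-1})^2\bigr\}.
\]
The pure squares cancel in the sum, so
\begin{equation}\label{eq:tau}
\tau(h)=2\sum(H_{i-1,j-1}H_{ij}-H_{i-1,j}H_{i,j-1})=-\sum(f_-+f_+)(g_-+g_+).
\end{equation}
Here, for the cell $(i,j)$,
\[
g_-=H_{i-1,j}-H_{i-1,j-1},\quad g_+=H_{ij}-H_{i,j-1},\quad
f_-=H_{i,j-1}-H_{i-1,j-1},\quad f_+=H_{ij}-H_{i-1,j},
\]
and $h=g_+-g_-=f_+-f_-$.

An \emph{edge} is the common side of two cells $(i,j)$ and $(i+1,j)$. To it attach
\[
g=\sum_{i'\le i}h_{i'j},\qquad A=\coth\sum_{i'\le i}t_{i'j},\qquad B=\coth\sum_{i'>i}t_{i'j},\qquad\Omega=AB+1 .
\]
For a cell, the subscripts $-$ and $+$ refer to its upper and lower edges. Terms belonging to the top or bottom boundary of the matrix, where $g=0$, are omitted.

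We have $A_-=1+2/x_N$, $B_+=1+2/x_S$ and $\varepsilon=2T/(1+T)$. The addition formula for $\coth$ then yields
\begin{equation}\label{eq:Z}
Z=\frac{1+TA_-}{1+T}=\frac{1-T}{1-TA_+},\qquad\bar Z=\frac{1+TB_+}{1+T}=\frac{1-T}{1-TB_-}.
\end{equation}

The next proof is a discrete form of Legendre's device of adding a total derivative to a second variation.

\begin{lemma}\label{lem:squares}
With $\sigma=T+\delta$,
\[
\sum\frac{h^2}p\ge2\tau(h)+\sum\bigl(T\Omega_-g_-^2+T\Omega_+g_+^2-\sigma h^2\bigr).
\]
\end{lemma}

\begin{proof}
For each cell let
\[
J=\Bigl(\frac1T+T\Bigr)h^2+(A_--B_--T\Omega_-)g_-^2+(B_+-A_+-T\Omega_+)g_+^2 .
\]
The terms $(A-B)g^2$ cancel between adjacent cells, and $1/p+\sigma=1/T+T$. So the claim is $\sum J\ge2\tau(h)$.

By \eqref{eq:Z}, the coefficients of $g_-^2$ and $g_+^2$ in $J$ are
\[
\frac{(1+TA_-)(1-TB_-)}T=\Bigl(\frac1T-T\Bigr)\varrho,\qquad
\frac{(1-TA_+)(1+TB_+)}T=\Bigl(\frac1T-T\Bigr)\frac1\varrho .
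\]
Hence $J=0$ in the first and last rows. In the other rows put
\[
a=\sqrt\varrho\,H_{i-1,j-1},\quad b=\sqrt\varrho\,H_{i-1,j},\quad c=H_{i,j-1}/\sqrt\varrho,\quad d=H_{ij}/\sqrt\varrho .
\]
Using $T=(k-1)/(k+1)$, we obtain
\begin{align*}
J&=\frac1T(a+d-b-c)^2-T(d-a+b-c)^2\\
&=4(ad-bc)+\Bigl\{\frac2k(a^2+d^2)-2k(b^2+c^2)\Bigr\}
+\frac{(a+d-kb-kc)^2}{kT}+\frac Tk(d-a-kb+kc)^2 .
\end{align*}
Sum the term in braces along row $i$. For $1\le j<n$, the coefficients of $H_{i-1,j}^2$ and $H_{ij}^2$ are
\[
2\Bigl(\frac{\varrho_{i,j+1}}{k_{i,j+1}}-k_{ij}\varrho_{ij}\Bigr),\qquad
2\Bigl(\frac1{k_{ij}\varrho_{ij}}-\frac{k_{i,j+1}}{\varrho_{i,j+1}}\Bigr).
\]
Both are non-negative by Lemma~\ref{lem:apriori}(a). Finally, the terms $4(ad-bc)$ sum to $2\tau(h)$, because the first and last rows contribute nothing to the first sum in \eqref{eq:tau}.
\end{proof}

\subsection{The remainder}

\begin{lemma}\label{lem:rem}
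Choose at each cell a number $\vartheta\in[15/16,16/15]$ with $\vartheta\le m$. If $h\ne0$, then
\[
\sum\bigl\{T\Omega_-g_-^2+T\Omega_+g_+^2-\sigma h^2-\vartheta(g_-+g_+)^2\bigr\}>0 .
\]
\end{lemma}

\begin{proof}
In the interior rows, the definition of $m$ gives
\[
(m-1)(Z+\bar Z)=(\bar Z-1)(A_--1)-2=(Z-1)(B_+-1)-2 .
\]
In the first row $m=B_+$, and in the last row $m=A_-$. So whenever the edge in question exists,
\begin{equation}\label{eq:m1}
(m-1)(1+\varrho)=A_--1-\frac{A_-+1}{\bar Z},\qquad
(m-1)(1+\varrho^{-1})=B_+-1-\frac{B_++1}Z .
\end{equation}
Combining this with \eqref{eq:Z} gives
\begin{equation}\label{eq:m2}
T\Omega_-=(m+T)(1+\varrho),\qquad T\Omega_+=(m+T)(1+\varrho^{-1}).
\end{equation}

The summand of the lemma equals
\[
(T\Omega_--\vartheta-\sigma)g_-^2+(T\Omega_+-\vartheta-\sigma)g_+^2-2(\vartheta-\sigma)g_-g_+ .
\]
We bound it below by $W_-g_-^2+W_+g_+^2$. For a small cell, $\sigma<0.9<\vartheta$ by \eqref{eq:small}. Using $2g_-g_+\le\varrho g_-^2+\varrho^{-1}g_+^2$ and \eqref{eq:m2}, we may take
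\begin{equation}\label{eq:W}
W_\pm=(m-\vartheta)(1+\varrho^{\mp1})+(2T+\delta)\varrho^{\mp1}-\delta .
\end{equation}
For a large cell, using $2|g_-g_+|\le g_-^2+g_+^2$, we may take
\[
W_\pm=T\Omega_\pm-2\max(\vartheta,\sigma).
\]

Some edge has $g\ne0$. It therefore suffices to prove, at every edge, that
\[
W_+(\text{upper cell})+W_-(\text{lower cell})>0 .
\]
A half-turn exchanges $W_+$ and $W_-$, so we may assume that the lower cell is on or above the diagonal. Let $A,B,\Omega$ belong to this edge. Lemma~\ref{lem:apriori}(c) gives $A>\coth0.352>2.95$. The upper cell is small and has $T\le1/A$. By \eqref{eq:small} and \eqref{eq:W},
\begin{equation}\label{eq:up}
W_+(\text{upper cell})>-\frac1{2A}>-0.17 .
\end{equation}

\medskip\noindent
\emph{Case 1: the lower cell is large.} By Lemma~\ref{lem:apriori}(c) it is a diagonal cell. We show that its weight $W_-$ exceeds $0.17$. Since $T>7/12$ and $\Omega>A+1$,
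\[
T\Omega-2\vartheta>3.95\cdot\tfrac7{12}-\tfrac{32}{15}>0.17,\qquad T\Omega-2\sigma>(A-1)T-2\delta .
\]
The last expression also exceeds $0.17$, by the following table. It uses the monotonicity of $T$ and $\delta$, and Lemma~\ref{lem:apriori}(c) in the last line.
\[
\begin{array}{c|ccc|c}
\text{range of }p&A>&T>&\delta<&(A-1)T-2\delta>\\\hline
(0.7,\,1.2]&2.95&0.58&0.42&0.29\\
(1.2,\,3]&2.95&0.79&0.684&0.172\\
(3,\,\infty)&3.5&0.98&1&0.45
\end{array}
\]

\medskip\noindent
\emph{Case 2: the lower cell is small and $B\ge2$.} Consider the upper cell. If $\varrho\le5$, then $W_+\ge(2T+\delta)/5-\delta>0$ by \eqref{eq:small}. If $\varrho>5$, then $Z>5$, and \eqref{eq:m1} gives $(m-1)(1+\varrho^{-1})\ge2/5$. Hence
\[
W_+\ge\tfrac25-\tfrac1{15}\cdot\tfrac65-\delta=0.32-\delta>0 .
\]
Since $A\ge2$, the same argument with $A,\bar Z,\varrho^{-1}$ in place of $B,Z,\varrho$ gives $W_->0$ for the lower cell.

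\medskip\noindent
\emph{Case 3: the lower cell is small and $B<2$.} All cell quantities now refer to the lower cell. If $\varrho\ge1/2$, then \eqref{eq:m2} gives $2AT>ABT\ge m(1+\varrho)\ge45/32$. Therefore
\[
W_-\ge T-\frac\delta2\ge\frac34T>\frac{135}{256A}>\frac1{2A}.
\]
If $\varrho<1/2$, then $\bar Z>2$. By \eqref{eq:Z}, $1-TB<(1-T)/2$, so $T>1/3$. It follows that $Z>1+(A-1)/4$ and $\bar Z>2Z>2.95$. Now \eqref{eq:m1} gives $(m-1)(1+\varrho)>1.95-3.95/2.95>0.6$, and
\[
W_->0.6-\tfrac1{15}\cdot\tfrac32-0.3=0.2 .
\]

In Cases 1 and 3, adding \eqref{eq:up} completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:curv}]
By Lemma~\ref{lem:apriori}(b), the interval $[1/m',m]$ is non-empty, and its point $\vartheta$ nearest to $1$ lies in $[15/16,16/15]$. Apply Lemmas~\ref{lem:squares} and~\ref{lem:rem} to $(P,h)$ with $\vartheta$, and to the transposed matrices with $1/\vartheta$. We obtain
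\[
\sum\frac{h^2}p>2\tau(h)+\sum\vartheta(g_-+g_+)^2,\qquad
\sum\frac{h^2}p>2\tau(h)+\sum\frac{(f_-+f_+)^2}\vartheta .
\]
The average of the two last sums is at least $-\sum(f_-+f_+)(g_-+g_+)$, which equals $\tau(h)$ by \eqref{eq:tau}.
\end{proof}

\subsection{Optimality of the constant}

Suppose \eqref{eq:curv} always holds with a constant $C$ in place of $3$. For $\theta>0$, the Frank density
\[
c_\theta(x,y)=\frac{\theta(1-e^{-\theta})e^{-\theta(x+y)}}{(e^{-\theta x}+e^{-\theta y}-e^{-\theta(x+y)}-e^{-\theta})^2}
\]
is smooth and positive on $[0,1]^2$, and $\partial_x\partial_y\log c_\theta=2\theta c_\theta$~\cite[Example 2]{SSR}. The pseudo log odds ratios of its $n\times n$ matrix of cell masses therefore tend uniformly to $\theta/2$ as $n\to\infty$. Take for $h$ the cell integrals of $H_{xy}$, where $H\in C_c^\infty((0,1)^2)$. By \eqref{eq:tau}, the limiting inequality is
\[
\iint\frac{H_{xy}^2}{c_\theta}\ge-2C\theta\iint H_xH_y .
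\]

Now let $H=\psi(x)\phi(\theta(x-y))$, with $0\ne\psi\in C_c^\infty(0,1)$, $\phi\in C_c^\infty(\mathbb R)$ and $\theta$ large. As $\theta\to\infty$,
\[
\theta^{-1}c_\theta(x,x-s/\theta)\to\ell(s)=\frac{e^s}{(1+e^s)^2}
\]
locally uniformly on $(0,1)\times\mathbb R$. Dividing the inequality by $\theta^2\int\psi^2$ and passing to the limit gives
\[
\int\frac{(\phi'')^2}\ell\,ds\ge2C\int(\phi')^2\,ds .
\]
With $u=e^s/(1+e^s)$ we have $\ell=u(1-u)$, $\ell'=\ell(1-2u)$ and $\ell''=\ell(1-6u+6u^2)$. By smooth truncation and dominated convergence we may take $\phi=\ell$. The two integrals become
\[
\int_0^1(1-6u+6u^2)^2\,du=\frac15,\qquad\int_0^1u(1-u)(1-2u)^2\,du=\frac1{30}.
\]
Hence $C\le3$. This completes the proof of Theorem~\ref{thm:curv}.\qed

\end{document}
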